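# The Critical Regularization Weight for Distilling Electrostatic and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) and its diffusion limit, Score Identity Distillation (SiD), contain a regularization weight $\alpha$. Their derivation prescribes $\alpha=1/2$, yet experiments favor $\alpha=1$. We show that $\alpha=1$ is the critical value for stability when the generator cannot reproduce the data exactly. We study equilibria of the generator update with bounded data, an exact student and auxiliary dimension $D\in(2,\infty]$.

First, for an exact teacher and convex generator classes with Lipschitz density ratios, we determine which $\alpha\ge0$ and which noise weightings $\lambda$ are stable uniformly in the smallest noise level $s$. For $\alpha<1$ the condition is $\int_0^1\lambda<\infty$. For $\alpha=1$ it is $\int_0^1\sigma^2\lambda<\infty$. No $\alpha>1$ is stable. Under the weighting $\lambda=\sigma^{-2}$ that defines IPFM, only $\alpha=1$ remains.

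Second, for this weighting, $\alpha=1$ and Gaussian noise, we prove an oracle inequality for generators with an arbitrary compact range and a free latent law. The multiscale Hellinger error of every equilibrium is $O(\sqrt m\log(eR/s))$ times the best attainable Wasserstein error. Here $R$ bounds the data and the range, and $m$ bounds the metric entropy of the range and the logarithm of the inverse local mass of the data. For every other pair $(\alpha,D)$, in dimension at least two, modes can be lost and the factor is at least of order $s^{-1/2}$.

## 1 Introduction

Diffusion models and their electrostatic generalization PFGM++ (Xu et al., 2023) call a denoiser many times per sample. Distillation replaces these calls by a fast generator. In IPFM (Shlenskii & Korotin, 2025), an auxiliary student denoiser is fitted to the generator's samples, and the generator is updated until the student agrees with the teacher. At $D=\infty$ the method becomes SiD (Zhou et al., 2024).

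The generator loss contains a weight $\alpha$. Only $\alpha=1/2$ gives the gradient of the stated objective (Kornilov et al., 2026), but this value does not work best. Shlenskii and Korotin report that $\alpha=1$ improves one-step CIFAR-10 FID from 5.38 to 3.31 at $D=128$, while $\alpha=1.2$ can diverge. Their well-posedness theorem cannot distinguish these choices. It concerns a generator that can match the data exactly, and such a generator is an equilibrium for every $\alpha$.

The difference appears once the generator is slightly imperfect. Suppose it renders one mode at distance $\delta$ from its true position, and let $s$ be the smallest noise level. The loss then charges about $2(1-\alpha)\delta^2/s$ for every sample from that mode. When $s\ll\delta^2$, this charge overwhelms the signal that fixes the mode weights, unless $\alpha=1$. The main difficulty is to show that no other low-noise effect takes its place when the geometry is arbitrary and the generator may put exponentially little mass near some of the data.

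**Our main contributions** are the following.

- **Classification.** For an exact teacher and generator classes with Lipschitz density ratios, we find all stable pairs $(\alpha,\lambda)$ with $\alpha\ge0$, for every $D>2$ (Theorem 3.4).
- **Oracle inequality.** For $\alpha=1$, $D=\infty$ and $\lambda=\sigma^{-2}$, we bound the error of every equilibrium among the laws on an arbitrary compact set. We assume a lower bound on the local mass of the data and allow uniformly small teacher errors (Theorem 3.6).
- **Sharpness.** In dimension at least two, no other pair $(\alpha,D)$ with $D>2$ satisfies such a bound (Theorem 3.7).

## 2 Background

We recall the noise model (§2.1), the distillation losses (§2.2) and an identity for Gaussian noise (§2.3).

### 2.1 PFGM++ and Its Denoiser

Fix $N\ge1$ and $D\in(2,\infty]$. PFGM++ perturbs $y\in\mathbb R^N$ to $X=y+\sigma Z$. Here $Z$ is a standard Gaussian vector multiplied by an independent factor $\sqrt{D/\chi^2_D}$, which equals $1$ when $D=\infty$. For finite $D$, the density of $\sigma Z$ is $K_\sigma(z)\propto(|z|^2+D\sigma^2)^{-(N+D)/2}$. Put $v=\mathbb E|Z|^2<\infty$.

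Data and generator laws are supported in the closed ball $B_R$. We write $[y]$ for a point mass, $\mathcal P(S)$ for the laws on $S$, and $q_\sigma=q*K_\sigma$. The denoiser of $q$ is
$$\hat y_q(x,\sigma)=\mathbb E[Y\mid Y+\sigma Z=x],\qquad Y\sim q .$$
It takes values in $B_R$, and its mean squared error is at most $v\sigma^2$.

### 2.2 Inverse Poisson Flow Matching

A *weighting* is a positive measurable function $\lambda$ with $\int_s^\infty\lambda<\infty$ for all $s>0$. Given a noise floor $s$ and data $p$, the IPFM objective is
$$\mathcal L(q\|p)=\int_s^\infty\lambda(\sigma)\,\mathbb E_{q_\sigma}|\hat y_q-\hat y_p|^2\,d\sigma .$$
IPFM is defined by matching the fields $(x-\hat y)/\sigma$ uniformly over noise levels, which corresponds to $\lambda=\sigma^{-2}$. We take the largest noise level to be infinite.

A *teacher* is a bounded measurable map $\phi(x,\sigma)$. It is *exact* if $\phi=\hat y_p$. We always take the student to be $\psi=\hat y_q$, where $q$ is the current generator law. With the student frozen, the generator pays $U_q(y)=\int_s^\infty\lambda(\sigma)u_\sigma(y)\,d\sigma$ for an output $y$, where
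$$
\begin{aligned}
u_\sigma(y)&=\mathbb E\big[|\phi-y|^2-|\psi-y|^2-(2\alpha-1)|\phi-\psi|^2\big]\\
&=2\,\mathbb E\big[(1-\alpha)|\phi-\psi|^2+(\phi-\psi)\cdot(\psi-y)\big].
\end{aligned}\tag{1}
$$
Both denoisers are evaluated at $(y+\sigma Z,\sigma)$. This is the generator loss in Algorithm 1 of Shlenskii & Korotin (2025).

### 2.3 Relation to Relative Entropy

For $D=\infty$ and laws $\mu,\nu$ on $B_R$, the mismatched estimation formula (Verdú, 2010) states that
$$\mathrm{KL}(\mu_\sigma\|\nu_\sigma)=\int_\sigma^\infty t^{-3}\,\mathbb E_{\mu_t}|\hat y_\mu-\hat y_\nu|^2\,dt.\tag{2}$$
Integrating it gives, for $\tau>0$,
$$\int_\tau^\infty\sigma^{-2}\,\mathbb E_{\mu_\sigma}|\hat y_\mu-\hat y_\nu|^2d\sigma=\tau\,\mathrm{KL}(\mu_\tau\|\nu_\tau)+\int_\tau^\infty\mathrm{KL}(\mu_\sigma\|\nu_\sigma)\,d\sigma.\tag{3}$$
Convexity of relative entropy gives $\mathrm{KL}(\mu_\sigma\|\nu_\sigma)\le W_2(\mu,\nu)^2/(2\sigma^2)$.

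## 3 Results

We define equilibria in §3.1 and classify the stable ones in §3.2. The oracle inequality is in §3.3, its sharpness in §3.4, and earlier work in §3.5. Appendix A contains all proofs.

### 3.1 Distillation Equilibria

Write $\langle U,q\rangle=\int U\,dq$. A *generator class* is a nonempty, convex, weakly compact set $\mathcal Q\subset\mathcal P(B_R)$.

**Definition 3.1** (Equilibrium). A law $q\in\mathcal Q$ is a *$\xi$-equilibrium* if $\langle U_q,q'-q\rangle\ge-\xi$ for all $q'\in\mathcal Q$. It is an *equilibrium* if $\xi=0$.

At an equilibrium, neither the student nor the generator can lower its own loss.

**Proposition 3.2** (Existence). *Every generator class has an equilibrium. If $\alpha=1/2$ and the teacher is exact, the equilibrium is the unique minimizer of $\mathcal L(\cdot\|p)$ over the class.*

The class $\mathcal P(S)$ describes a generator with range $S$ and a free latent law. It also arises from gradient training. Let $q$ be the image of a positive latent density under a smooth bounded map $G$. Suppose the generator gradient vanishes for all smooth, compactly supported deformations of the latent space. Then $U_q\circ G$ is constant, so $q$ is an equilibrium in $\mathcal P(S)$, where $S$ is the closure of the range of $G$.

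### 3.2 Which Weights Are Stable

Call $\mathcal Q$ *$L$-regular* if, for all $q,q'\in\mathcal Q$, the density $dq'/dq$ exists and is $L$-Lipschitz on the support of $q$. Such a generator can redistribute mass but cannot change fine detail. Mixtures of fixed, separated components with weights bounded below are an example.

**Definition 3.3** (Stability). The pair $(\alpha,\lambda)$ is *stable* if for all $R,L,\varepsilon>0$ there is $\delta>0$ with the following property. For every floor $s\le1$, every $p\in\mathcal P(B_R)$ with its exact teacher, and every $L$-regular class containing some $q'$ with $W_1(q',p)\le\delta$, all equilibria satisfy $W_1(q,p)\le\varepsilon$.

**Theorem 3.4** (Stability Trichotomy). *Let $N\ge1$ and $D\in(2,\infty]$.*

1. *If $0\le\alpha<1$, the pair $(\alpha,\lambda)$ is stable if and only if $\int_0^1\lambda(\sigma)\,d\sigma<\infty$.*
2. *If $\alpha=1$, it is stable if and only if $\int_0^1\sigma^2\lambda(\sigma)\,d\sigma<\infty$.*
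3. *If $\alpha>1$, it is never stable. Wrong equilibria can exist even when $p\in\mathcal Q$.*

The value $\alpha=1$ thus gains exactly two powers of the noise level. For $\lambda=\sigma^{-\gamma}$ with $1<\gamma<3$, it is the only stable $\alpha\ge0$. The proof also controls the training of mixture weights.

**Corollary 3.5** (Training Mixture Weights). *Let $\alpha=1$, let the teacher be exact, and let the convex hull of $q^1,\dots,q^n$ be $L$-regular. Let $q(t)=\sum_ic_i(t)q^i$ follow the natural gradient update $\dot c_i=-c_i\langle U_{q(t)},q^i-q(t)\rangle$ from uniform weights. If $q'$ is in the hull and $W_1(q',p)\le\delta$, then*
$$\frac1t\int_0^t\mathcal L(q'\|q(t'))\,dt'\le\omega(\delta)+\frac{\log n}{2t},$$
*where*
$$\omega(\delta)=2R\int_0^\infty\lambda(\sigma)\min\{Lv\sigma^2,\ \delta(1+2R/\sigma)\}\,d\sigma .$$

### 3.3 An Oracle Inequality for Score Identity Distillation

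For Gaussian noise we can remove the regularity assumption and obtain a rate. Write $\mathrm{He}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and measure the error by
$$\mathcal E(q,p)=\int_s^\infty\mathrm{He}^2\big(q*\mathcal N(0,\sigma^2I),\ p*\mathcal N(0,\sigma^2I)\big)\,d\sigma .$$
This quantity is a length. Its integrand is nonincreasing, so it is at most $\mathcal E/(\sigma-s)$. Hence $q$ and $p$ are nearly indistinguishable after blurring at any scale well above $s+\mathcal E$.

**Theorem 3.6** (Oracle Inequality). *Let $\alpha=1$, $D=\infty$, $\lambda=\sigma^{-2}$, $0<s\le R$ and $T=\log(eR/s)$. Let $p\in\mathcal P(B_R)$, and let $S\subset B_R$ be compact and nonempty. Suppose that $m\ge1$ and $\eta\ge0$ satisfy:*

- *$S$ is covered by at most $e^m$ balls of radius $s/\sqrt N$;*
- *every closed ball of that radius centered in $\operatorname{supp}p$ has $p$-mass at least $e^{-m}$;*
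- *$\mathbb E|\phi-\hat y_p|^2(y+\sigma Z,\sigma)\le\eta^2$ for all $y\in S$ and $\sigma\ge s$.*

*Then every $\xi$-equilibrium $q$ in $\mathcal P(S)$ satisfies, with an absolute constant $C$,*
$$\mathcal E(q,p)\le C\sqrt m\,T\Big(\min_{q'\in\mathcal P(S)}W_2(q',p)+T\eta\Big)+C\xi .$$

The set $S$ may be rough, may miss parts of the data, and may contain arbitrary spurious outputs. No smoothness, isoperimetry or separation of modes is assumed.

The ambient dimension enters only through $m$. The first condition always holds with $m=N\log(3R\sqrt N/s)$. For a Lipschitz generator on a bounded $k$-dimensional latent domain, $k$ times a logarithm suffices. The second condition holds for any $n$-point training set once $m\ge\log n$.

The linear dependence on $W_2$ is optimal. If $p=[0]$, $S=\{y\}$ and $s\le|y|$, then $\mathcal E\ge c|y|$.

### 3.4 Mode Collapse for All Other Parameters

Below, $e_1,e_2$ are coordinate vectors.

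**Theorem 3.7** (Collapse). *Let $\lambda=\sigma^{-2}$ and $D\in(2,\infty]$. The constants below do not depend on $\delta$, $\eta$ or $s$.*

**(a)** *Let $\alpha\ne1$ and let the teacher be exact. Let $p$ consist of $n\ge2$ atoms $y_i$, and let $S=\{y_i+\delta o_i\}$, where the vectors $o_i$ have distinct lengths. For every $\kappa>0$ there is $c>0$ such that, whenever $\delta\le c$ and $s\le c\delta^2$, every equilibrium in $\mathcal P(S)$ puts mass at least $1-\kappa$ on one point.*

**(b)** *Let $0<\alpha<1$, $p=\frac12([0]+[e_1])$ and $\mathcal Q=\mathcal P(B_1)$. For all $\eta,s\in(0,1]$ there is a teacher with $\sup|\phi-\hat y_p|\le\eta$ for which every equilibrium satisfies $\int|y|^2dq\le Cs/\eta^2$.*

**(c)** *Let $\alpha=1$, $D<\infty$, $N\ge2$, and let the teacher be exact. Let $p$ be uniform on $\{e_1,-e_1,-\delta e_2\}$ and $S=\{e_1,-e_1,\delta e_2\}$. There is $c>0$ such that, whenever $\delta\le c$ and $s\le c\delta^2$, the law $\frac12([e_1]+[-e_1])$ is an equilibrium in $\mathcal P(S)$.*

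Take $s=c\delta^2$ in (a) or (c). The best Wasserstein error is $O(\sqrt s)$, while $\mathcal E$ stays bounded below and $m$ stays bounded. So for $N\ge2$ the approximation factor is at least of order $s^{-1/2}$ unless $(\alpha,D)=(1,\infty)$, where it is logarithmic.

Part (b) shows that an unrestricted generator does not remove the problem. Part (c) is specific to electrostatics. The missing mode sits where the forces of the other charges cancel, so the student's denoiser barely moves it.

### 3.5 Connection to Earlier Work

Zhou et al. (2024) introduced $\alpha$ and selected it experimentally. Luo et al. (2024) interpret the update at $\alpha=1$ as the gradient of a score divergence whose sampling law is held fixed. Kornilov et al. (2026) identify $\alpha=1/2$ with the full gradient, and Wu et al. (2026) also isolate a term proportional to $1-\alpha$. The algebra in (1) is therefore known. Zhang et al. (2025) bound the error of score distillation under capacity, optimization and Poincaré-type assumptions. We know of no earlier classification of stable weights or oracle inequality for the equilibria at $\alpha=1$.

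By (3), the Gaussian objective at $\alpha=1/2$ is an integrated reverse KL divergence, as in distribution matching distillation (Yin et al., 2024). Arjovsky & Bottou (2017) emphasized that such divergences are sensitive to small displacements of the support. Wenliang & Kanagawa (2020) observed that scores are nearly blind to the weights of separated modes. The proof of Corollary 3.5 is the standard relative entropy argument for replicator dynamics.

## 4 Discussion and Limitations

**Potential Impact.** All positive weightings give the same solution when the generator and teacher are exact. Our results show that this equivalence fails under arbitrarily small imperfections. They also give the SiD regularizer a precise role: it lets distillation weight low noise heavily without trading away the correct mode weights. This is consistent with the reported advantage of $\alpha=1$.

**Limitations.** We assume an exact student and a fixed weighting, whereas implementations use a lagging student and sample-dependent weights. Apart from Corollary 3.5, we describe equilibria and do not prove that training reaches them. The negative results are worst-case statements, so they do not conflict with successful runs at $\alpha=1.2$. We do not know whether the factors $\sqrt m$ and $T$ are optimal.

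## References

- Arjovsky, M., Bottou, L. Towards principled methods for training generative adversarial networks. ICLR, 2017.
- Fan, K. A minimax inequality and applications. *Inequalities III*, 1972.
- Kornilov, N., et al. Universal inverse distillation for matching models with real-data supervision (no GANs). ICLR, 2026.
- Luo, W., et al. One-step diffusion distillation through score implicit matching. NeurIPS, 2024.
- Shlenskii, D., Korotin, A. Overclocking electrostatic generative models. arXiv:2509.22454, 2025.
- Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- Wenliang, L. K., Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- Wu, Z., et al. SGMD: Score gradient matching distillation for few-step video diffusion distillation. arXiv:2605.30116, 2026.
- Xu, Y., et al. PFGM++: Unlocking the potential of physics-inspired generative models. ICML, 2023.
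- Yin, T., et al. One-step diffusion with distribution matching distillation. CVPR, 2024.
- Zhang, Y., et al. Score distillation beyond acceleration: Generative modeling from corrupted data. arXiv:2505.13377, 2025.
- Zhou, M., et al. Score identity distillation: Exponentially fast distillation of pretrained diffusion models for one-step generation. ICML, 2024.

## Appendix A. Proofs

### A.1 Preliminaries

For random vectors, $\|\cdot\|$ denotes the $L^2$ norm. Given $q,q'$, put
$$a=\hat y_{q'}-\psi,\qquad b=\hat y_{q'}-\phi,\qquad w=\phi-\psi=a-b .$$
Conditioning on $X$ in (1) gives $\langle u_\sigma,q\rangle=2(1-\alpha)\mathbb E_{q_\sigma}|w|^2$ and
$$\langle u_\sigma,q'-q\rangle=-2\,\mathbb E_{q'_\sigma}\big[\alpha|w|^2+w\cdot b\big]-2(1-\alpha)\,\mathbb E_{q_\sigma}|w|^2.\tag{4}$$
At $\alpha=1$ the right side equals $-2\,\mathbb E_{q'_\sigma}[w\cdot a]=2\,\mathbb E_{q'_\sigma}[a\cdot b-|a|^2]$.

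The first lemma is the uniqueness theorem of Shlenskii & Korotin (2025), for laws that need not have densities.

**Lemma A.1.** *If $\mathcal L(q\|p)=0$, then $q=p$.*

*Proof.* By continuity, the denoisers agree for $\sigma\ge s$. So $q_\sigma$ and $p_\sigma$ solve the continuity equation with the same smooth velocity $(x-\hat y_p)/\sigma$, and their ratio is constant along its trajectories. On a trajectory, $\frac d{d\sigma}(x/\sigma)=-\hat y_p/\sigma^2$, so $x/\sigma$ is bounded. Hence $K_\sigma(x-y)/K_\sigma(x)\to1$ uniformly in $y\in B_R$ as $\sigma\to\infty$, and the ratio equals $1$. Finally, $K_s$ is a mixture of centered Gaussians and has a positive Fourier transform. Thus $q_s=p_s$ implies $q=p$. ∎

**Lemma A.2.** *Let $p$ consist of finitely many atoms $y_i$, and let the teacher be exact. Let $q$ be supported on the points $z_i=y_i+\delta o_i$. If $q(\{z_i\})\ge\kappa$ and $\delta,\sigma\le1$, then*
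$$u_\sigma(z_i)=2(1-\alpha)\delta^2|o_i|^2+O(\delta^3+\delta\sigma+\sigma^2),$$
*with a constant independent of $q$, $\delta$ and $\sigma$.*

*Proof.* Let $X=z_i+\sigma Z$. The bound on the mean squared error gives $\|\psi-z_i\|^2\le v\sigma^2/\kappa$.

For $x$ near $y_i$, the teacher's posterior odds of another atom against $y_i$ are at most $C(|x-y_i|^2+D\sigma^2)^{(N+D)/2}$. For $D=\infty$ they are at most $Ce^{-c/\sigma^2}$. Therefore, for all $x$,
$$|\phi(x,\sigma)-y_i|\le C\min\{1,|x-y_i|^2+\sigma^2\}.$$
Since $\min\{1,t^2\}\le t$ for $t\ge0$, this gives $\|\phi-y_i\|\le C(\delta^2+\sigma)$. Hence $\|w+\delta o_i\|\le C(\delta^2+\sigma)$. Substitute into (1). ∎

*Proof of Proposition 3.2.* By dominated convergence, $U_q(y)$ is jointly continuous in $(q,y)$. Fan's (1972) inequality applies to a function $\Phi(q,q')$ on a compact convex set that is continuous in $q$, concave in $q'$ and zero on the diagonal. It gives a $q$ with $\sup_{q'}\Phi(q,q')\le0$. Apply it to $\Phi=\langle U_q,q-q'\rangle$.

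For $\alpha=1/2$ and an exact teacher, (4) becomes
$$\langle U_q,q'-q\rangle=\mathcal L(q'\|p)-\mathcal L(q\|p)-\mathcal L(q'\|q).$$
By Lemma A.1, an equilibrium has strictly smaller objective than every other member of the class. ∎

### A.2 Proofs of Theorem 3.4 and Corollary 3.5

**Step 1: Two estimates.** Suppose $W_1(q',p)\le\delta$ and $g=dq'/dq$ is $L$-Lipschitz. We claim that
$$\mathbb E_{q'_\sigma}|b|\le\delta(1+2R/\sigma),\qquad\mathbb E_{q'_\sigma}|a|\le Lv\sigma^2.\tag{5}$$

For the first bound, write
$$q'_\sigma(x)b(x)=\int(y-\phi(x))K_\sigma(x-y)\,d(q'-p)(y).$$
The values of the integrand at $y'$ and $y$ differ by at most
$$|y'-y|K_\sigma(x-y')+2R\,|K_\sigma(x-y')-K_\sigma(x-y)|.$$
The last difference has integral at most $|y'-y|/\sigma$. This follows from the Gaussian case and $\mathbb E\sqrt{\chi_D^2/D}\le1$. Integrate over an optimal coupling of $p$ and $q'$.

For the second bound, let $Y,Y'$ be independent draws from the posterior of $q$ given $X=x$. Then
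$$q'_\sigma(x)a(x)=\tfrac12q_\sigma(x)\,\mathbb E\big[(Y-Y')(g(Y)-g(Y'))\mid X=x\big].\tag{6}$$
Its norm is at most $Lq_\sigma(x)$ times the posterior variance, which proves (5).

**Step 2: Sufficiency.** If $0\le\alpha<1$, then (4) and (5) show that every equilibrium satisfies
$$(1-\alpha)\mathcal L(q\|p)\le2R\int_0^\infty\lambda(\sigma)\min\{2R,\ \delta(1+2R/\sigma)\}\,d\sigma .$$
If $\alpha=1$, then $|a|,|b|\le2R$ and (5) give, for every $q\in\mathcal Q$,
$$\langle U_q,q'-q\rangle\le2\omega(\delta)-2\mathcal L(q'\|q).\tag{7}$$
So every equilibrium satisfies $\mathcal L(q'\|q)\le\omega(\delta)$. Under the respective integrability conditions, both upper bounds tend to zero with $\delta$, by dominated convergence.

If stability failed, there would be counterexamples with $\delta\to0$ and $W_1(q,p)>\varepsilon$. Pass to weak limits. Fatou's lemma on $\sigma\ge1$ shows that the limits of $q$ and $p$ have the same denoiser there. This contradicts Lemma A.1.

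For Corollary 3.5, write $q'=\sum_ic_i'q^i$. Then $\frac d{dt}\mathrm{KL}(c'\|c(t))=\langle U_{q(t)},q'-q(t)\rangle$. Integrate (7) and use $\mathrm{KL}(c'\|c(0))\le\log n$.

**Step 3: Necessity for $\alpha<1$.** Suppose $\int_0^1\lambda=\infty$. Let $p=\frac12([0]+[e_1])$, and let $\mathcal Q$ consist of the laws on $\{0,(1+\delta)e_1\}$ with both weights at least $1/4$. This class is $3$-regular and comes within $\delta$ of $p$.

Fix a small $\delta$. By Lemma A.2, $u_\sigma((1+\delta)e_1)-u_\sigma(0)\ge(1-\alpha)\delta^2$ for all small $\sigma$. Thus $U_q((1+\delta)e_1)>U_q(0)$ when $s$ is small. The law with weight $3/4$ at $0$ is then an equilibrium, at distance at least $1/4$ from $p$.

**Step 4: Necessity for $\alpha=1$.** Suppose $\int_0^1\sigma^2\lambda=\infty$, and keep the same $p$. For small $\delta$, let $\mu$ be uniform on the ball of radius $\delta$ about $2\delta e_1$. Put $q=\frac14\mu+\frac34[e_1]$ and $q'=gq$, where $g(y)=2+(y_1-2\delta)$ on the ball and $g(e_1)=2/3$. The segment joining $q$ and $q'$ is $L$-regular with an absolute $L$. Also $W_1(q',p)\le2\delta$ and $W_1(q,p)\ge1/4$.

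By (4) and (6), with $X\sim q_\sigma$,
$$\langle u_\sigma,q'-q\rangle=\mathbb E\big[(\psi-\phi)\cdot(Y-Y')\,(g(Y)-g(Y'))\big].$$
Both $Z=(X-Y)/\sigma$ and $Z'=(X-Y')/\sigma$ have the noise law. The integrand divided by $\sigma^2$ is at most $C|Z-Z'|^2$ in absolute value, so it is uniformly integrable.

Let $\sigma\to0$. On $\{Y=e_1\}$ we have $Y'=Y$ with probability tending to one. Given $Y$ inside the ball and given $Z$, the law of $Z'$ converges to the noise law, because $q$ has constant density near $Y$. Moreover $\psi\to Y$, and $\phi$ has a limit of norm $O(\delta^2)$. Therefore
$$\sigma^{-2}\langle u_\sigma,q'-q\rangle\longrightarrow\frac14\cdot\frac{2v}N\big(2\delta+O(\delta^2)\big)>0 .$$
So $\langle U_q,q'-q\rangle\to+\infty$ as $s\to0$, and $q$ is an equilibrium for small $s$.

**Step 5: Instability for $\alpha>1$.** Take $s=1$, $q=\frac12([0]+[Re_1])$ and $p=(1-\kappa)[0]+\kappa[Re_1]$. The segment joining them is $L$-regular for some $L$. By (4),
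$$\langle U_q,p-q\rangle=2(\alpha-1)\mathcal L(q\|p)-2\alpha\mathcal L(p\|q).$$
As $\kappa\to0$, we have $\phi\to0$ pointwise, so
$$\lim\mathcal L(q\|p)\ge\frac{R^2}4\int_1^\infty\lambda,\qquad\lim\mathcal L(p\|q)\le\int_1^\infty\lambda\min\{R^2,2v\sigma^2\}\,d\sigma .$$
The last integral is $o(R^2)$ as $R\to\infty$. For large $R$ and then small $\kappa$, the law $q\ne p$ is an equilibrium. ∎

### A.3 Proof of Theorem 3.6

Here $C$ denotes absolute constants. We will find, near each data point, an output at which the low-noise part of the loss is harmless. These outputs form a comparison law for the high-noise part.

**Step 0: Reductions and notation.** Put $\rho(x)=\operatorname{dist}(x,S)$ and $\delta^2=\int\rho^2dp$, so that $\delta$ is the minimum in the theorem. Let $\bar\delta=\delta+T\eta$. Since $\langle U_q,q\rangle=0$, testing with point masses gives
$$U_q(y)\ge-\xi\quad\text{for all }y\in S.\tag{8}$$
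We will also use that, for any $q'$,
$$\mathrm{He}^2(q_\sigma,p_\sigma)\le2\,\mathrm{KL}(q'_\sigma\|q_\sigma)+2\,\mathrm{KL}(q'_\sigma\|p_\sigma).\tag{9}$$

Suppose first that $\bar\delta<2s\sqrt m$. Let $q'$ be a nearest-point projection of $p$ onto $S$. By (3), $\mathcal L(q'\|p)\le\delta^2/s$. By (4) and $2a\cdot b\le|a|^2+|b|^2$,
$$\mathcal L(q'\|q)\le2\mathcal L(q'\|p)+2\eta^2/s+\xi .$$
Now (3) and (9) give $\mathcal E\le6\bar\delta^2/s+2\xi\le12\sqrt m\,\bar\delta+2\xi$.

Otherwise put $\tau=T\bar\delta/\sqrt m\ge2s$. Always $\mathcal E\le\int_0^\infty\min\{2,2R^2/\sigma^2\}\,d\sigma=4R$, so we may assume $\tau\le R$.

For $y\in S$, $\sigma\ge s$ and $X=y+\sigma Z$, define
$$A_\sigma=\|\psi-y\|,\qquad B_\sigma=\|\hat y_p-y\|,\qquad d(y)=\operatorname{dist}(y,\operatorname{supp}p),$$
$$k_\sigma=\mathrm{KL}([y]_\sigma\|q_\sigma),\qquad k^p_\sigma=\mathrm{KL}([y]_\sigma\|p_\sigma),\qquad\Gamma(y)=\int_\tau^\infty(k_\sigma-k^p_\sigma)\,d\sigma .$$
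Cauchy–Schwarz, (2) and $A_\sigma\le2R$ give
$$\int_s^R\sigma^{-2}A_\sigma\,d\sigma\le\sqrt{Tk_s},\qquad\int_R^\infty\sigma^{-2}A_\sigma\,d\sigma\le2.\tag{10}$$

Fix $x\in\operatorname{supp}p$ and put $E_x=\rho(x)^2+T^2\eta^2+ms^2$. Steps 1–5 prove that
$$\min_{y\in S}\Big\{\Gamma(y)+\frac{|y-x|^2}\tau\Big\}\le\xi+C\Big(m\tau+\frac{T^2E_x}\tau\Big).\tag{11}$$

**Step 1: Posterior samples.** The mass assumption bounds the size of any packing of $\operatorname{supp}p$. Hence $S\cup\operatorname{supp}p$ has a net of radius $2s/\sqrt N$ with at most $2e^m$ points. Let $V$ be any random point of this union, possibly dependent on $Z$, and let $V_0$ be a nearest net point. Then $\mathbb E[Z\cdot(V-V_0)]\le2s$. The maximum of $|Z\cdot u|$ over the unit vectors $u$ pointing from $y$ to net points has $L^2$ norm at most $C\sqrt m$. Therefore
$$\mathbb E[Z\cdot(V-y)]\le C\sqrt m\,(\|V-y\|+s).\tag{12}$$

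For $\mu\in\{p,q\}$, let $\pi$ be the posterior of $\mu$ given $X$, and let $V\sim\pi$. By the Gibbs variational principle, $\pi$ minimizes
$$\nu\longmapsto\int\big(|z-y|^2-2\sigma Z\cdot(z-y)\big)\,d\nu(z)+2\sigma^2\,\mathrm{KL}(\nu\|\mu),$$
and the minimum is $2\sigma^2\log\big(K_\sigma(X-y)/\mu_\sigma(X)\big)$. Taking expectations,
$$2\sigma^2\,\mathrm{KL}([y]_\sigma\|\mu_\sigma)=\|V-y\|^2-2\sigma\,\mathbb E[Z\cdot(V-y)]+2\sigma^2\,\mathbb E\,\mathrm{KL}(\pi\|\mu).\tag{13}$$
For $\mu=p$, compare with $p$ conditioned on the ball of radius $s/\sqrt N$ about a support point nearest to $y$. This gives
$$k^p_\sigma\le m+\frac{(d(y)+s)^2}{2\sigma^2}.\tag{14}$$

From now on, $V$ and $V'$ are conditionally independent draws from the posteriors of $q$ and $p$ given $X$. We claim that
$$\|V'-y\|\le d(y)+C\sigma\sqrt m,\qquad\|V-y\|\le A_\sigma+C\sigma\sqrt m.\tag{15}$$
By (12)–(14), $t=\|V'-y\|$ satisfies $t^2\le(d(y)+s)^2+Cm\sigma^2+C\sigma\sqrt m\,t$. This gives the first bound. For the second, $\nabla\psi=\operatorname{Cov}(V\mid X)/\sigma^2$, so Gaussian integration by parts yields
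$$\|V-y\|^2=A_\sigma^2+\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid X)=A_\sigma^2+\sigma\,\mathbb E[Z\cdot(V-y)].$$
Apply (12) and solve the quadratic inequality in the same way.

**Step 2: The low-noise loss is controlled by a drift.** Let $u^0_\sigma$ be (1) with the exact teacher. Then
$$u_\sigma\le u_\sigma^0+2\eta A_\sigma,\qquad u^0_\sigma\le B_\sigma^2-A_\sigma^2.\tag{16}$$
Conditional independence also gives the identity
$$
\begin{aligned}
u_\sigma^0&=-2A_\sigma^2+2\,\mathbb E[(V'-y)\cdot(V-y)]\\
&=-2A_\sigma^2+\|V'-y\|^2+\|V-y\|^2-\|V-V'\|^2 .
\end{aligned}
$$
Since $V'\in\operatorname{supp}p$, we have $|V-V'|\ge d(V)$. Set
$$\theta=\frac1{256T^2},\qquad F(y)=d(y)^2+\theta|y-x|^2+\frac{\eta^2}\theta,\qquad\Delta_\sigma(y)=\mathbb EF(V)-F(y).$$
Expanding $|V-x|^2$ shows that
$$d(y)^2-\mathbb E\,d(V)^2\le-\Delta_\sigma+\theta\|V-y\|^2+2\theta|y-x|A_\sigma .$$
By (15), $(1+\theta)\|V-y\|^2\le\frac32A_\sigma^2+Cm\sigma^2$. Combining these facts with the first bound in (15),
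$$u^0_\sigma\le-\Delta_\sigma-\tfrac12A_\sigma^2+2\theta|y-x|A_\sigma+C\big(\sigma\sqrt m\,d(y)+m\sigma^2\big).\tag{17}$$

In (8), bound $u^0_\sigma$ by (17) on $[s,\tau]$ and by (16) on $[\tau,\infty)$. Formula (3) gives
$$\int_\tau^\infty\frac{B_\sigma^2-A_\sigma^2}{\sigma^2}d\sigma=\tau k^p_\tau-\tau k_\tau-\Gamma,\qquad\int_s^\tau\frac{A_\sigma^2}{\sigma^2}d\sigma+\tau k_\tau\ge\int_s^\tau k_\sigma\,d\sigma .$$
Use (10) and $\theta|y-x|+\eta\le\sqrt{2\theta F}$ for the terms linear in $A_\sigma$. The remaining errors are $\tau k_\tau^p+4\eta+C(T\sqrt m\,d(y)+m\tau)$. By (14) they are at most $C(m\tau+T^2F/\tau)$. Thus, at every $y\in S$,
$$\Gamma\le\xi-\int_s^\tau\Big(\frac{\Delta_\sigma}{\sigma^2}+\frac{k_\sigma}2\Big)d\sigma+\sqrt{8\theta TFk_s}+C\Big(m\tau+\frac{T^2F}\tau\Big).\tag{18}$$

**Step 3: An initial free-energy bound.** Let $y_0\in S$ be nearest to $x$. At $y_0$, use (16) for all $\sigma\ge s$. Together with (3), (8), (10) and (14), this gives
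$$\Gamma(y_0)\le\xi+m\tau+\frac{(\rho(x)+s)^2}s-sk_s+2\eta\big(\sqrt{Tk_s}+2\big)\le\xi+m\tau+\frac{CE_x}s-\frac{sk_s}2 .$$
If the last two terms have a nonpositive sum, (11) holds at $y_0$. So we may assume $s^2k_s(y_0)\le CE_x$.

Apply (12) and (13) with $y=y_0$, $\sigma=s$ and $\mu=q$. They give
$$\|V-y_0\|^2+s^2\,\mathbb E\,\mathrm{KL}(\pi\|q)\le CE_x .$$
Define the free energy
$$M(\ell)=-\ell^2\log\int e^{-F/\ell^2}dq=\min_\nu\big\{\langle F,\nu\rangle+\ell^2\,\mathrm{KL}(\nu\|q)\big\}.$$
Since $F(V)\le2|V-x|^2+\eta^2/\theta$, testing with $\nu=\pi$ and averaging shows that $M(2s)\le CE_x$.

**Step 4: Choosing a temperature.** Let $\ell$ minimize $M(\ell)\ell^{-1/T}$ on $[2s,\tau]$. Put $M=M(\ell)$, $\nu\propto e^{-F/\ell^2}q$ and $H=\mathrm{KL}(\nu\|q)$. Since $\tau\le R$,
$$\langle F,\nu\rangle\le M\le eM(2s)\le CE_x.\tag{19}$$
Direct differentiation gives $M'(\ell)=2\ell H$. If $\ell<\tau$, the derivative of $M(\ell)\ell^{-1/T}$ at $\ell$ is nonnegative. Hence
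$$\ell=\tau\qquad\text{or}\qquad M\le2T\ell^2H.\tag{20}$$

**Step 5: Averaging (18) over $\nu$.** Put $H_\sigma=\mathrm{KL}(\nu_\sigma\|q_\sigma)\le H$. We have
$$\langle k_\sigma,\nu\rangle=H_\sigma+I(Y;Y+\sigma Z),\qquad Y\sim\nu .$$
At $\sigma=s$ the mutual information is at most $m+1/2$. To see this, use as a reference law the uniform mixture of Gaussians centered at the covering points of $S$. Thus
$$\langle k_\sigma,\nu\rangle\ge H_\sigma,\qquad\langle k_s,\nu\rangle\le H+2m .$$

Given $X\sim\nu_\sigma$, the posterior $\pi'$ of $\nu$ is proportional to $e^{-F/\ell^2}\pi$, where $\pi$ is the posterior of $q$. By the chain rule for relative entropy,
$$\langle\Delta_\sigma,\nu\rangle=\mathbb E\langle F,\pi-\pi'\rangle=\ell^2\,\mathbb E\big[\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')\big]\ge\ell^2(H-H_\sigma).$$
The $\nu$-average of the integrand in (18) is therefore nonnegative, and it is at least $H/2$ for $\sigma\le\ell$. Since $\ell\ge2s$, its integral is at least $\ell H/4$.

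By Cauchy–Schwarz, the square root in (18) has average at most
$$\sqrt{8\theta TMH}+4\sqrt{\theta TMm}.$$
The second term is at most $m\tau+M/\tau$. For the first, use (20). If $M\le2T\ell^2H$, it is at most $4\sqrt\theta\,T\ell H=\ell H/4$. If $\ell=\tau$, it is at most $\ell H/4+M/\tau$. In both cases the terms containing $H$ cancel, so
$$\langle\Gamma,\nu\rangle\le\xi+C(m\tau+T^2M/\tau).$$
Also $\int|y-x|^2d\nu\le M/\theta$. With (19), this proves (11).

**Step 6: The comparison law.** The function $\Gamma$ is continuous. Choose a measurable minimizer $y(x)$ in (11), and let $q'$ be the image of $p$ under this map. Put $W^2=\int|y(x)-x|^2dp$. Then
$$\langle\Gamma,q'\rangle=\int_\tau^\infty\big[\mathrm{KL}(q'_\sigma\|q_\sigma)-\mathrm{KL}(q'_\sigma\|p_\sigma)\big]d\sigma,\qquad\int_\tau^\infty\mathrm{KL}(q'_\sigma\|p_\sigma)\,d\sigma\le\frac{W^2}{2\tau}.$$
Use $\mathrm{He}^2\le2$ below $\tau$ and (9) above it. Since $\int E_x\,dp\le2\bar\delta^2$, integrating (11) gives
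$$\mathcal E\le2\tau+2\Big(\langle\Gamma,q'\rangle+\frac{W^2}\tau\Big)\le2\xi+C\Big(m\tau+\frac{T^2\bar\delta^2}\tau\Big)\le2\xi+C\sqrt m\,T\bar\delta .\qquad∎$$

### A.4 Proof of Theorem 3.7

**(a)** At an equilibrium in $\mathcal P(S)$, the function $U_q$ takes the same value at all atoms of $q$. Suppose $q(\{z_i\})\ge\kappa/n$. Lemma A.2 and $\log(1/s)\le2/\sqrt s$ give
$$U_q(z_i)=2(1-\alpha)|o_i|^2\frac{\delta^2}s+O\Big(\frac{\delta^3}s+\frac\delta{\sqrt s}+1\Big).$$
When $\delta\le c\le1$ and $s\le c\delta^2$, the error is $O(\sqrt c)\,\delta^2/s$. The lengths $|o_i|$ are distinct, so for small $c$ at most one point has mass at least $\kappa/n$. The other points have total mass below $\kappa$.

**(b)** Let $\chi(x)=\min\{1,|x|\}$ and $\phi=\hat y_p+\eta\cos(\beta\sigma)\chi(x)e_1$. Write $U_q^0$ and $u^0_\sigma$ for the losses with the exact teacher. As $\beta\to\infty$, the Riemann–Lebesgue lemma applied to (1) gives
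$$U_q(y)\longrightarrow U_q^0(y)+(1-\alpha)\eta^2J(y),\qquad J(y)=\int_s^\infty\sigma^{-2}\,\mathbb E\chi(y+\sigma Z)^2\,d\sigma .$$
The convergence is uniform in $(q,y)$, because the coefficients of the oscillating terms form compact subsets of $L^1(s,\infty)$. Choose $\beta$ so that the error is at most $1$.

We have $J(0)\le C$. Symmetry of $Z$ gives $J(y)\ge|y|^2/(2s)$ on $B_1$. Also $\langle U^0_q,q\rangle\ge0$. With $w=\hat y_p-\psi$,
$$u^0_\sigma(0)=2\,\mathbb E[w\cdot\hat y_p-\alpha|w|^2]\le\frac{\mathbb E|\hat y_p(\sigma Z,\sigma)|^2}{2\alpha}\le\frac{\min\{1,2v\sigma^2\}}{2\alpha},$$
so $U_q^0(0)\le C$. The equilibrium condition $\langle U_q,q\rangle\le U_q(0)$ now yields $(1-\alpha)\eta^2\int|y|^2dq\le Cs$.

**(c)** Let $q=\frac12([e_1]+[-e_1])$. Reflection symmetry and $\langle U_q,q\rangle=0$ give $U_q(\pm e_1)=0$. It remains to show that $U_q(\delta e_2)\ge0$.

Write $\psi=\psi_1e_1$, and let $\pi$ be the teacher's posterior probability of the atom $-\delta e_2$. Then $\phi=(1-\pi)\psi_1e_1-\delta\pi e_2$, so
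$$u_\sigma(\delta e_2)=2\,\mathbb E\big[\pi(\delta^2-\psi_1^2)\big].$$
Because $D$ is finite,
$$|\psi_1(x,\sigma)|=\Big|\tanh\Big(\frac{N+D}4\log\frac{|x+e_1|^2+D\sigma^2}{|x-e_1|^2+D\sigma^2}\Big)\Big|\le C|x_1|$$
uniformly in $\sigma$. Hence $\mathbb E\psi_1^2\le C\min\{\sigma^2,1\}$. The bound on posterior odds in Lemma A.2 gives $\mathbb E\pi\ge1/2$ whenever $\delta$ and $\sigma$ are below a fixed constant.Integrating against $\sigma^{-2}$, we obtain $U_q(\delta e_2)\ge\delta^2/s-C$. This is nonnegative when $s\le c\delta^2$. ∎
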